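# Optimal Analytical Forms for Deep Generative Networks: One Gaussian Integral per Region, One Orthant Probability per Corner

Claude

*Autonomous unpublished manuscript*

## Abstract

Balestriero, Paris and Baraniuk expressed the likelihood of a piecewise affine Deep Generative Network (DGN) with one Gaussian integral per region of its latent partition. They then reduced each integral to normal distribution functions of dimension at most $S$, the latent dimension. We determine how far these formulas can be shortened. Competing formulas may nest their operations arbitrarily, and they pay nothing for precomputation or elementary functions.

For almost every leaky-ReLU or absolute-value network with hidden widths at least $S$, we prove two exact results. The least number of Gaussian integrals over polyhedral sets with fixed normals equals the number of regions. The least number of $S$-variate normal distribution functions, with all lower dimensions free, equals the number of *corners*, that is, pairs of a region and one of its vertices. For ReLU networks, the lower bounds count the regions that keep $S$ units active in every hidden layer, and their corners. The bounds are unconditional, hold even for scalar outputs, and can be exponential in the depth. We also show that a normal distribution function has a closed form in lower-dimensional ones only when it factors.

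## 1 Introduction

A DGN maps a Gaussian latent vector $z\in\mathbb R^S$ to an observation $x=g(z)+\epsilon\in\mathbb R^D$. Its likelihood and posterior are usually approximated by variational inference or sampling. Balestriero, Paris and Baraniuk [2] showed that both have analytical forms when $g$ is continuous and piecewise affine, and they built an Expectation-Maximization (EM) algorithm on these forms.

The forms are expensive for three reasons. First, they sum over every region of the latent partition. Second, each region is triangulated and each simplex is split into cones. Third, the cones require $S$-dimensional Gaussian integrals. The authors of [2] identify this cost as the main limitation of their method.

There are reasons to hope for a much shorter formula. A network with exponentially many regions has few parameters. Continuity ties adjacent regions together, so their contributions might cancel. Gaussian integrals also satisfy many identities, some of which lower the dimension.

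***We prove that, for generic networks, the triangulation can be removed but the other two costs cannot, and we find the exact number of Gaussian integrals that an analytical form needs.***

Our contributions are as follows.

**[C1]** We show that the formula of [2], with one integral per region, is optimal. This holds even against integrals over nonconvex polyhedral sets with fixed normals in any dimension (Sec. 3.2).

**[C2]** We show that the optimal number of $S$-variate normal distribution functions is the number of corners. We also characterize the covariances for which a normal distribution function reduces to lower dimensions (Sec. 3.3).

**[C3]** We show that the posterior probability of a single region needs as many $S$-variate evaluations as the entire E-step (Sec. 4.1). We then evaluate the bounds in terms of width and depth (Sec. 4.2).

All proofs are in the Supplementary Material.

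## 2 Background

**Piecewise Affine Deep Generative Networks.** We consider fully connected networks with weights $W^\ell$ and biases $v^\ell$, $\ell=1,\dots,L$, where $L\ge2$ and the last layer is affine. The activation is $y\mapsto y$ for $y\ge0$ and $y\mapsto\eta y$ for $y<0$, with $\eta\ne1$. This covers ReLU, leaky-ReLU and absolute value. The dimensions $S,D\ge1$ are arbitrary.

The sign patterns of the hidden units divide $\mathbb R^S$ into a set $\Omega$ of closed, full-dimensional polyhedral *regions*. On a region $\omega$ we have $g(z)=A_\omega z+b_\omega$. Fix positive definite $\Sigma_z,\Sigma_x$, and let $z\sim\mathcal N(0,\Sigma_z)$ and $\epsilon\sim\mathcal N(0,\Sigma_x)$ be independent. With $\phi$ the Gaussian density, Theorem 1 of [2] gives

$$p(x)=\sum_{\omega\in\Omega}w_\omega(x)\,\Phi_\omega(x),\qquad \Phi_\omega(x)=\int_\omega\phi(z;\mu_\omega(x),\Sigma_\omega)\,dz,\tag{1}$$

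where

$$w_\omega(x)=\phi(x;b_\omega,\Sigma_x+A_\omega\Sigma_zA_\omega^T),$$
$$\Sigma_\omega=(\Sigma_z^{-1}+A_\omega^T\Sigma_x^{-1}A_\omega)^{-1},\qquad\mu_\omega(x)=\Sigma_\omega A_\omega^T\Sigma_x^{-1}(x-b_\omega).$$

For $z\in\omega$, the joint density is $w_\omega(x)\phi(z;\mu_\omega(x),\Sigma_\omega)$. Summation over regions also underlies later exact computations of network output distributions [9].

**Gaussian Integrals over Polyhedra.** Write $\Phi_k(a;R)=\Pr[X\le a]$ for $X\sim\mathcal N(0,R)$ in $\mathbb R^k$, with $\Phi_0=1$. Write $\Phi(r)$ and $\phi(r)$ for the standard univariate distribution function and density.

Consider a full-dimensional polyhedron $\omega$ with facet inequalities $h_j\ge0$. Edelsbrunner's identity [5], as stated in [10, Prop. 4], is

$$\mathbb 1_\omega=\sum_J(-1)^{|J|}\prod_{j\in J}\mathbb 1_{h_j<0},\tag{2}$$

where $J$ ranges over the sets of facets that have a common point, including $J=\emptyset$.

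Plackett [16] found differential recurrences for $\Phi_k$. Koyama and Takemura [11] gave a linear differential system of rank $2^k$ for it. Koyama [10] gave one for a polyhedron in general position, with rank equal to the number of nonempty faces. A large rank does not by itself force a long formula: a product of $k$ univariate distribution functions also has rank $2^k$.

**Lower Bounds and Closed Forms.** Hardness results for inversion and posterior inference in generative networks [7, 12, 14] cover approximate computation. They rely on complexity assumptions and specially constructed networks.

Unconditional results on closed forms begin with Liouville's theory, which shows that $\Phi$ is not elementary. Later work treats integration with error functions [4], solvability by second-order equations [17], and integrability through Ax–Schanuel theorems [15]. The closest result in spirit is that of Grigoriev, Singer and Yao [6]. They read off from a finite Galois group the number of root extractions and exponentiations needed to compute an algebraic function.

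Our method descends from Ax [1]. In particular, the map $\theta$ of Appendix B is the connection form used by Blázquez-Sanz, Casale, Freitag and Nagloo [3]. We know of no earlier lower bound on the number of Gaussian integrals in a formula for (1).

## 3 Optimal Forms of the Marginal Distribution

We first specify which formulas may compete with (1). We then count their Gaussian integrals in two ways.

### 3.1 Analytical Forms

**Definition 1.** An *analytical form* on an open ball $O\subset\mathbb R^D$ is a finite sequence of real-analytic functions $O\to\mathbb C$, called *terms*. Each term is one of the following:

1. a complex constant or a coordinate of $x$;
2. a root of a polynomial whose coefficients are polynomials in earlier terms, with leading coefficient not identically zero;
3. the exponential or a logarithm of an earlier term;
4. a *call*.

A *normal call of dimension $k$* is $\Phi_k(a;R)$, where the entries of $a$ and $R$ are earlier real terms and $R$ is positive definite on $O$.

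A *polyhedral call* is the standard Gaussian measure, in any dimension, of a fixed Boolean combination of half-spaces $\{y:m_i^Ty\le u_i\}$. Here the $m_i$ are constant nonzero vectors and the $u_i$ are earlier real terms.

A form *computes* the functions that occur among its terms.

Only calls are counted. The form and its constants may depend on the network in any way, so enumerating the partition is free. The ball may be arbitrarily small. Finitely many sign tests therefore add no power, because each tested function has constant sign, possibly zero, on a smaller ball.

**Definition 2.** A region is *regular* if every hidden layer has at least $S$ units with nonzero activation slope on it. A *corner* is a pair $c=(\omega,v)$ with $v$ a vertex of $\omega$. It is regular if $\omega$ is. We write $\Omega_{\rm reg}$, $\mathcal C$ and $\mathcal C_{\rm reg}$ for the sets of regular regions, corners and regular corners.

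If $\eta\neq0$ and all hidden widths are at least $S$, then every region is regular. A statement holds for a *generic* DGN if, for each architecture, it holds outside a Lebesgue-null set of weights and biases.

### 3.2 One Gaussian Integral per Region

Formula (1) is a form with $|\Omega|$ polyhedral calls.

**Theorem 1.** *For a generic DGN, every form that computes $p$ with polyhedral calls makes at least $|\Omega_{\rm reg}|$ of them. If all regions are regular, the minimum is exactly $|\Omega|$.*

Thus no call can be saved by merging regions into nonconvex sets, lifting them to a higher dimension, or feeding one integral into the limits of another.

The requirement of constant normals cannot simply be dropped. Cut a plane into sectors with angles proportional to the $w_\omega(x)$, and take the union of the products of each sector with its standardized region. This single set has Gaussian measure $p/\sum_\omega w_\omega$. The next result does allow covariances that depend on $x$.

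### 3.3 One Orthant Probability per Corner

We now evaluate the region integrals by normal calls. For a corner $c=(\omega,v)$, let the rows of the $S\times S$ matrix $N_c$ be inward normals of the facets of $\omega$ at $v$. Put

$$a_c(x)=N_c(v-\mu_\omega(x)),\qquad R_c=N_c\Sigma_\omega N_c^T.$$

The upper bound is a direct application of (2).

**Lemma 1.** *For a generic DGN and every region $\omega$,*

$$\Phi_\omega(x)=(-1)^S\sum_{c=(\omega,v)}\Phi_S(a_c(x);R_c)+\Psi_\omega(x),\tag{3}$$

*where $\Psi_\omega$ is a signed sum of normal calls of dimension less than $S$, with affine arguments and constant covariances.*

By comparison, Lemma 4 of [2] uses $S+1$ calls of dimension $S$ for each simplex of a triangulation. By Hadamard's determinant bound, triangulating a box with its own vertices takes at least $2^SS!/(S+1)^{(S+1)/2}$ simplices. On a box, (3) therefore saves a factor of at least $(S+1)!/(S+1)^{(S+1)/2}$, which exceeds $74$ for $S=10$.

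No further saving is possible. Define

$$\kappa_S(k)=\sum_{j=S}^k\binom kj2^{k-j}.$$

Then $\kappa_S(k)=0$ for $k<S$, $\kappa_S(S)=1$, and $\kappa_S(k)\le3^k$.

**Theorem 2.** *For a generic DGN, every form that computes $p$ with normal calls of dimensions $k_1,\dots,k_m$ satisfies*

$$\sum_{i=1}^m\kappa_S(k_i)\ \ge\ |\mathcal C_{\rm reg}|.\tag{4}$$

*If all regions are regular, then among forms with normal calls of dimension at most $S$, the least number of calls of dimension $S$ is exactly $|\mathcal C|$.*

The proof attaches a finite-dimensional Lie algebra of derivations to a form. However deeply the form is nested, this algebra embeds in a direct sum of triangular matrix algebras, one for each transcendental step. Consider $S$-fold brackets of commutators. They vanish at exponentials, logarithms and calls of dimension below $S$. At a call of dimension $S$, they span at most one dimension. We construct one independent bracket for each regular corner.

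Applied to a single call, the same argument decides when the dimension of a normal integral can be lowered.

**Theorem 3.** *Let $S\ge2$ and let $R$ be a fixed positive definite matrix. The function $a\mapsto\Phi_S(a;R)$ is computed on some ball by a form with normal calls of dimension less than $S$ if and only if a permutation of the coordinates makes $R$ block diagonal with at least two blocks.*

For example, a trivariate normal distribution function with at least two nonzero correlations is not a finite composition of elementary functions and univariate or bivariate normal distribution functions. This holds although its value at $a=0$ is an elementary function of $R$.

## 4 The Cost of Exact Expectation-Maximization

Learning uses posterior quantities, which are ratios and could in principle be simpler than $p$. We show that they are not, and then express the cost in terms of the architecture.

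### 4.1 Expectation Step

The E-step of [2] computes the posterior moments

$$e^0_\omega(x)=\mathbb E[\mathbb 1_{z\in\omega}\mid x],\quad e^1_\omega(x)=\mathbb E[z\mathbb 1_{z\in\omega}\mid x],\quad E^2_\omega(x)=\mathbb E[zz^T\mathbb 1_{z\in\omega}\mid x].$$

**Theorem 4.** *For a generic DGN, a single form computes all these moments, for all regions, with $|\mathcal C|$ normal calls of dimension $S$ and otherwise only calls of lower dimension. Conversely, (4) holds for every form with normal calls that computes any one of the following:*

1. *the posterior density $p(z_0\mid x)$ at one fixed point $z_0$;*
2. *the posterior probability $e^0_{\omega_0}(x)$ of one fixed region $\omega_0$;*
3. *the posterior mean $\mathbb E[z\mid x]$, provided $|\Omega_{\rm reg}|\ge2$.*

The bound holds on every ball, including balls on which the posterior is almost entirely concentrated in one region. Skipping regions of small posterior mass, along the lines suggested in [2], can therefore only give an approximation.

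### 4.2 Dependence on Width and Depth

**Corollary 1.** *Let all hidden layers have width $K\ge S$, and let $D\ge1$ be arbitrary.*

1. *For a generic network with one hidden layer and $\eta\ne0$, the minima in Theorems 1 and 2 are, respectively,*
$$\sum_{i=0}^S\binom Ki\qquad\text{and}\qquad 2^S\binom KS.$$
*For ReLU, the second minimum lies between $\binom KS$ and $2^S\binom KS$.*
2. *For every $\eta\ne1$ and every depth $L$, there is a nonempty open set of parameters on which both minima are almost everywhere at least $\lfloor K/S\rfloor^{S(L-1)}$.*

Already for $S=D=1$ and width two, there are networks with $O(L)$ parameters whose likelihood needs $2^{L-1}$ Gaussian integrals.

## 5 Conclusions

For generic networks whose regions are regular, the region sum of [2] is optimal. Its reduction to normal distribution functions can be improved to one $S$-variate call per corner and no further. The same count governs the E-step.

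Three limits should be kept in mind. First, the results concern exact formulas. On a bounded set, a precomputed polynomial approximates $p$ to any accuracy with no calls. Second, our upper and lower bounds differ by the contribution of the non-regular regions, which can occur with ReLU or with layers narrower than $S$. Third, we do not claim that the weights $\kappa_S(k)$ are sharp for $k>S$.

## Broader Impacts

This work is theoretical. It may help those who use DGN likelihoods for model comparison or anomaly detection to judge when exact evaluation is feasible and when they need an approximation with error bounds.

---

# Supplementary Material

## A Generic Networks

Write $[k]=\{1,\dots,k\}$. A *reference form* is a form whose calls are normal calls of dimension at most $S$, with arguments affine in $x$ and constant covariances. For one of its calls $c=\Phi_S(a;R)$ and $I\subseteq[S]$, define the polynomial

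$$q_{c,I}(x)=-\tfrac12a_I^TR_I^{-1}a_I,\qquad q_{c,\emptyset}=0.$$

Here $R_I$ is the principal submatrix. The call $c$ is *isolated* if, for some ordering of its coordinates, all the following polynomials are nonconstant:

- **(I1)** $q_{c,I}-q_{c,J}$, for $I\ne J$;
- **(I2)** $q_{c,[j]}-q_{c,[j-1]}-q_{c,\{i\}}$, for $2\le j\le S$ and $i\in[S]$;
- **(I3)** $q_{c,[S]}-q_{c',[S]}$, for every other call $c'$ of dimension $S$ in the reference form.

We will use the following observation. Let $n_1,\dots,n_S$ be a basis of $\mathbb R^S$ in which each $n_j$, $j\ge2$, is non-orthogonal to some earlier vector. Let $\Pi_I$ be the orthogonal projector onto the span of $(n_i)_{i\in I}$. Then

$$\Pi_I\ne\Pi_J\quad(I\ne J),\qquad \Pi_{[j]}-\Pi_{[j-1]}\ne\Pi_{\{i\}}\quad(j\ge2).\tag{5}$$

Indeed, equality in the second relation would place $n_i$ in the span of $n_1,\dots,n_j$ and make it orthogonal to $n_1,\dots,n_{j-1}$. This forces $i=j$ and contradicts the hypothesis.

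**Lemma 2.** *A generic DGN has the following properties.*

*(a) At every point of every region, the vanishing pre-activations have linearly independent gradients. Every regular region has a vertex.*

*(b) If $\omega$ is regular and $\omega'\ne\omega$, then $w_\omega/w_{\omega'}$ is nonconstant and the functions $\mu_\omega,\mu_{\omega'}$ differ.*

*(c) Among the calls $\Phi_S(a_c;R_c)$, $c\in\mathcal C$, those of the regular corners are isolated.*

*Proof.* Invertible linear changes of $z$ and $x$ preserve these properties and preserve null sets of parameters. So assume $\Sigma_z=I$ and $\Sigma_x=I$.

Fix a sign pattern $s$ and freeze the activation slopes accordingly. The pre-activations become affine functions $n_j^Tz+\gamma_j$. The output becomes $A_sz+b_s$, with $A_s=W^LB_s$ and $B_s$ determined by the hidden weights. All these coefficients are polynomials in the parameters. There are finitely many patterns, so we may treat each separately.

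*General position* (compare [8]). For fixed weights, the $n_j$ are fixed, and the map from hidden biases to $(\gamma_j)$ is linear and unitriangular. If $(n_j)_{j\in J}$ is dependent, the equations $n_j^Tz+\gamma_j=0$, $j\in J$, are thus consistent only for a null set of biases. This proves the first part of (a). If a regular region exists, then $W^1$ has at least $S$ rows and generically has rank $S$. The region then contains no line, so it has a vertex.

*Three polynomial conditions.* For a regular pattern $s$, generically

$$\operatorname{rank}B_s=S,\qquad n_i^Tn_j\ne0\ \text{ for all }i,j,\qquad A_s^T(b_s-b_{s'})\ne0\ \text{ for all }s'\ne s.\tag{6}$$

It suffices to give one parameter choice for each condition. For the first, route the $S$ coordinates through $S$ units of nonzero slope in each layer.

For the others, let $\sigma^\ell_j=\pm1$ be the sign of the slope of unit $j$ in layer $\ell$ under $s$, with $+1$ for slope zero. Take $W^1$ to be all ones and $W^{\ell+1}=\mathbf 1(\sigma^\ell)^T$. Then every $n_j$ is a positive multiple of $\mathbf 1$, and $A_s$ is a positive multiple of the all-ones matrix. Pick a unit at which $s$ and $s'$ differ, in the last layer where they differ. Give it bias $1$ and set all other biases to zero. Since $\eta\ne1$, the vector $b_s-b_{s'}$ is a nonzero multiple of $\mathbf 1$. This proves (6).

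*The last layer.* By Fubini's theorem, we may fix hidden parameters for which (a) holds and (6) holds for almost every $W^L$. The partition is now fixed. Each assertion in (b) and (c) fails on a common zero set of real-analytic functions of $(W^L,v^L)$. Again, one successful choice for each assertion suffices.

Let $c=(\omega,v)$ be a regular corner. Since $B_\omega$ has rank $S$, we can arrange $A_\omega=\varepsilon e_1y^T$ for any $y\in\mathbb R^S$. As $\varepsilon\to0$,

$$\Sigma_\omega=I+O(\varepsilon^2),\qquad \partial\mu_\omega/\partial x_1=\varepsilon y+O(\varepsilon^3).$$

The coefficient of $x_1^2$ in $q_{c,I}$ is therefore $-\frac12\varepsilon^2y^T\Pi_Iy+O(\varepsilon^4)$, where the projectors come from the rows of $N_c$. These rows are pairwise non-orthogonal by (6). So (5) gives (I1) and (I2) for suitable $y$ and small $\varepsilon$.

For (I3), evaluate the joint density at $z=v$ in its two factorizations. Up to an additive constant,

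$$q_{c,[S]}(x)=-\tfrac12\|x-g(v)\|^2+\tfrac12(x-b_\omega)^T(I+A_\omega A_\omega^T)^{-1}(x-b_\omega).$$

Take $v^L=0$. Choose $W^L$ so that (6) holds and $A_\omega$ separates the vertices of $\omega$. Now replace $W^L$ by $\varepsilon W^L$. The Hessian of $q_{c,[S]}$ and its gradient at $0$ become

$$(I+\varepsilon^2A_\omega A_\omega^T)^{-1}-I\qquad\text{and}\qquad\varepsilon A_\omega v+\varepsilon^3A_\omega A_\omega^Tb_\omega+O(\varepsilon^5).$$

Suppose that they agree for all $\varepsilon$ with those of a corner $(\omega',v')$. Then

$$A_\omega A_\omega^T=A_{\omega'}A_{\omega'}^T,\qquad A_\omega v=A_{\omega'}v',\qquad A_\omega A_\omega^T(b_\omega-b_{\omega'})=0.$$

The last equation implies $A_\omega^T(b_\omega-b_{\omega'})=0$, so $\omega'=\omega$ by (6). The second then gives $v'=v$. This proves (c).

For (b), proportional Gaussian densities have equal means, which (6) excludes. Under the same scaling,

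$$\mu_\omega(x)=\varepsilon A_\omega^Tx-\varepsilon^2A_\omega^Tb_\omega+O(\varepsilon^3).$$

Equality with $\mu_{\omega'}$ for all $\varepsilon$ would give $A_\omega=A_{\omega'}$ and $A_\omega^T(b_\omega-b_{\omega'})=0$, again contradicting (6). ∎

## B The Lie Algebra of an Analytical Form

In this appendix all calls are normal calls.

**A Matrix for Each Step.** A *step* is an exponential, a logarithm or a call. To a step with arguments $u=(u_\alpha)$ we attach an invertible triangular matrix $P(u)$. One of its entries is the value of the step, and

$$\partial P/\partial u_\alpha=\Gamma_\alpha(u)P,\tag{7}$$

where the $\Gamma_\alpha$ are rational and have no poles on the domain of the step.

For an exponential take $P=(e^u)$. For a logarithm take $P=\begin{pmatrix}1&\log u\\0&1\end{pmatrix}$. For $\Phi_k(a;R)$, index rows and columns by subsets of $[k]$ and put

$$P_{IJ}=\Big(\prod_{i\in I}\frac{\partial}{\partial a_i}\Big)\Phi_{|J|}(a_J;R_J).$$

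This entry vanishes unless $I\subseteq J$. We call matrices with this support *subset-triangular*. They form an algebra, whose matrix units we denote by $E_{IJ}$. For $I\subseteq J$ and $X\sim\mathcal N(0,R)$,

$$P_{IJ}=\phi(a_I;0,R_I)\,U_{IJ},\qquad U_{IJ}=\Pr[X_{J\setminus I}\le a_{J\setminus I}\mid X_I=a_I].\tag{8}$$

In particular, $P_{\emptyset\emptyset}=1$ and $U_{II}=1$. For $j\notin I$ we have $U_{I,I\cup j}=\Phi(r_{j|I})$, where $r_{j|I}$ is $a_j$ standardized by the conditional mean and variance of $X_j$ given $X_I=a_I$.

The system (7) for a call is essentially that of [11, 16]. To verify it, let $P_I$ denote row $I$. For $j\notin I$, we have $\partial P_I/\partial a_j=P_{I\cup j}$. For $i\in I$, integrate the identity $y_i\phi+\sum_jR_{ij}\partial\phi/\partial y_j=0$, satisfied by $\phi(y;0,R)$, over the coordinates outside $I$. This gives

$$a_iP_I+\sum_{j\in I}R_{ij}\frac{\partial P_I}{\partial a_j}+\sum_{j\notin I}R_{ij}P_{I\cup j}=0.$$

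Inverting $R_I$ gives the remaining derivatives in $a$. Finally, the heat equation gives $\partial P/\partial R_{ij}=\partial^2P/\partial a_i\partial a_j$, with a factor $\frac12$ when $i=j$.

**Restriction to a Line.** To compare a form with a reference form, we concatenate the two and restrict $x$ to a short segment $x_0+td$. We choose $x_0$ and $d$ so that:

- the leading coefficients in Definition 1 do not vanish identically on the segment;
- the finitely many nonconstant polynomials in (I1)–(I3) remain nonconstant;
- in the case of a DGN, Lemma 2(b) remains true.

Almost every choice works. Let $F$ be the field generated over $\mathbb C(t)$ by all terms and all entries of the matrices $P$. By (7) and induction, $F$ is closed under $\partial=d/dt$. The elements killed by $\partial$ are the complex constants.

A *derivation* will mean a $\mathbb C$-linear derivation $F\to F$. We use the standard fact that an element of $F$ is algebraic over a subfield containing $\mathbb C$ if and only if every derivation that kills the subfield kills the element.

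For a step $i$ with matrix $P$, and a derivation $\delta$, put

$$\nabla_\delta=\delta-\sum_\alpha(\delta u_\alpha)\Gamma_\alpha(u),\qquad\theta_i(\delta)=P^{-1}\nabla_\delta P.$$

Thus $\theta_i(\delta)$ measures the failure of $\delta$ to obey the chain rule at step $i$. It is $F$-linear in $\delta$, and $\theta_i(\partial)=0$. Define

$$\mathfrak g=\{\xi:\ \xi t=0,\ [\partial,\xi]=0\},\qquad\mathfrak n_1=[\mathfrak g,\mathfrak g],\qquad\mathfrak n_{j+1}=[\mathfrak n_j,\mathfrak n_1].$$

These are complex Lie algebras of derivations. Appending a step whose arguments and matrix entries already lie in $F$ changes none of them.

**Lemma 3.**

*(a) If $\delta t=0$ and $\theta_i(\delta)=0$ at all steps of one of the forms, then $\delta$ kills all terms and matrices of that form.*

*(b) The algebra $\mathfrak g$ is finite-dimensional. Each $\theta_i$ restricts to a Lie homomorphism from $\mathfrak g$ to constant matrices.*

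*(c) Every derivation is an $F$-linear combination of $\partial$ and elements of $\mathfrak g$.*

*(d) At an exponential or logarithm, $\theta_i(\mathfrak n_1)=0$. At a call, $\theta_i(\mathfrak n_j)$ is supported on the entries $I\subseteq J$ with $|J\setminus I|\ge j$.*

*Proof.* (a) Use induction along the form. If $\delta$ kills the arguments of a step, then $\delta P=P\theta_i(\delta)=0$. An algebraic term is killed once the earlier terms are.

(b) Equality of mixed partial derivatives in (7) gives

$$\partial\Gamma_\beta/\partial u_\alpha-\partial\Gamma_\alpha/\partial u_\beta=[\Gamma_\alpha,\Gamma_\beta].$$

Every derivation obeys the chain rule for rational functions, so $[\nabla_\delta,\nabla_{\delta'}]=\nabla_{[\delta,\delta']}$. Applying this to $P$ yields

$$\theta_i([\delta,\delta'])=\delta\theta_i(\delta')-\delta'\theta_i(\delta)+[\theta_i(\delta),\theta_i(\delta')].\tag{9}$$

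In particular, $\theta_i([\partial,\delta])=\partial\theta_i(\delta)$. Hence $\theta_i$ takes constant values on $\mathfrak g$, and (9) shows that it is a homomorphism there. By (a), the joint map $\theta=(\theta_i)_i$ is injective on $\mathcal D=\{\delta:\delta t=0\}$. So $\mathfrak g$ is finite-dimensional.

(c) We have $[\partial,\mathcal D]\subseteq\mathcal D$, so the $F$-vector space $\theta(\mathcal D)$ is stable under entrywise differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the space and vanishes at every pivot, so it is zero.

Thus $\mathcal D$ has a basis of derivations $\delta$ with $\theta(\delta)$ constant. For these, $\theta([\partial,\delta])=0$, so $\delta\in\mathfrak g$ by injectivity. Finally, $\delta-(\delta t)\partial\in\mathcal D$ for every derivation $\delta$.

(d) At an exponential or logarithm, $\theta_i(\mathfrak g)$ has dimension at most one and is abelian. At a call it is subset-triangular, so commutators have zero diagonal. A product of $j$ such matrices has the stated support. ∎

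**Exponentials.** If $u$ and $e^u$ lie in $F$, put

$$\lambda_u(\delta)=e^{-u}\delta(e^u)-\delta u.$$

This is $\theta$ for the step $e^u$, and it is additive in $u$. It takes constant values on $\mathfrak g$ and vanishes on $\mathfrak n_1$. Moreover,

$$\lambda_u|_{\mathfrak g}=0\iff u\text{ is constant}.\tag{10}$$

Indeed, if $\lambda_u$ vanishes on $\mathfrak g$, it vanishes on all derivations by Lemma 3(c). Then $e^u$ is algebraic over $\mathbb C(u)$. For nonconstant $u$, this would make the exponential an algebraic function.

**Univariate Calls.** For a call $\Phi(r)$, direct computation gives

$$\theta=\begin{pmatrix}0&\beta_r\\0&\lambda_{-r^2/2}\end{pmatrix},\qquad\beta_r(\delta)=\delta(\Phi(r))-\phi(r)\,\delta r-\Phi(r)\lambda_{-r^2/2}(\delta).\tag{11}$$

The next lemma is a statement of Ax–Schanuel type for $\Phi$. Its last step is Liouville's classical argument.

**Lemma 4.** *Let $r_1,\dots,r_m\in F$ be nonconstant real functions with $r_a\ne\pm r_b$ for $a\ne b$. Suppose that $\Phi(r_a),\phi(r_a)\in F$. Then $\beta_{r_1},\dots,\beta_{r_m}$ are linearly independent over $\mathbb C$ on $\mathfrak n_1$.*

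*Proof.* Write $\beta_a=\beta_{r_a}$ and $\lambda_a=\lambda_{-r_a^2/2}$. For $\xi,\xi'\in\mathfrak g$, (11) gives

$$\beta_a([\xi,\xi'])=\beta_a(\xi)\lambda_a(\xi')-\beta_a(\xi')\lambda_a(\xi).\tag{12}$$

Suppose that $\sum_ac_a\beta_a=0$ on $\mathfrak n_1$. For $\xi\in\mathfrak n_1$, the right side of (12) is $\lambda_a(\xi')\beta_a(\xi)$. Iterating gives $\sum_ac_a\lambda_a(\xi')^n\beta_a=0$ on $\mathfrak n_1$ for every $n\ge0$. Choose $\xi'$ that separates the distinct functionals among the $\lambda_a$. A Vandermonde argument splits the relation into classes with equal $\lambda_a$.

We may therefore assume that all $\lambda_a$ equal one functional $\lambda$. By (10), $\lambda\ne0$ on $\mathfrak g$, and $r_a^2/2=u+k_a$ with $u=r_1^2/2$ and distinct constants $k_a$.

Put $\beta=\sum_ac_a\beta_a$. By (12), $\beta(\xi)\lambda(\xi')=\beta(\xi')\lambda(\xi)$ on $\mathfrak g$. So $\beta=c\lambda$ on $\mathfrak g$ for a constant $c$. By Lemma 3(c), this identity holds for every derivation.

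Put $H=e^u\big(c+\sum_ac_a\Phi(r_a)\big)$. Using $\delta(e^u)=e^u(\delta u-\lambda(\delta))$ and $\delta r_a=\delta u/r_a$, the identity $\beta=c\lambda$ becomes

$$\delta H=\Big(H+\sum_a\frac{c_a'}{r_a}\Big)\delta u,\qquad c'_a=\frac{c_ae^{-k_a}}{\sqrt{2\pi}}.$$

Hence $H$ is algebraic over $\mathbb C(u)$ and satisfies $dH/du=H+\sum_ac_a'/r_a$.

Fix $a$ and take the normalized trace from $\mathbb C(H,r_1,\dots,r_m)$ to $\mathbb C(r_a)$. The trace commutes with $d/du$. It kills $1/r_b$ for $b\ne a$, because $r_a^2+2(k_b-k_a)$ is not a square in $\mathbb C(r_a)$. We obtain a rational function $H_a$ with

$$H_a'(r)=rH_a(r)+c'_a.$$

Comparing pole orders shows that $H_a$ is a polynomial. Comparing degrees shows that $H_a=0$. Hence $c_a=0$. ∎

## C One Derivation per Corner

**Lemma 5.** *There are an element $\tau\in\mathfrak g$ and, for each isolated call $c$ of the reference form, an element $\zeta_c\in\mathfrak n_S$ with the following properties.*

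*(a) The $\zeta_c$ are generalized eigenvectors of $\operatorname{ad}\tau$ with distinct eigenvalues.*

*(b) The derivation $\zeta_c$ maps the value of the call $c$ to $1$. It kills all other entries of the matrix of $c$, and all entries of the matrices of the other reference calls.*

*Proof.* Each polynomial $q$ in (I1)–(I3) has $e^q\in F$, by (8). By (10), we can choose $\tau\in\mathfrak g$ with $\lambda_q(\tau)\ne0$ for all these polynomials and all isolated calls.

Decompose $\mathfrak g=\bigoplus_\nu\mathfrak g_\nu$ into generalized eigenspaces of $\operatorname{ad}\tau$. Then $[\mathfrak g_\nu,\mathfrak g_{\nu'}]\subseteq\mathfrak g_{\nu+\nu'}$. For $\nu\ne0$, we have $\mathfrak g_\nu\subseteq[\tau,\mathfrak g]\subseteq\mathfrak n_1$.

The arguments of a reference call $i$ lie in $\mathbb C[t]$, so its matrix satisfies

$$\xi P=P\,\theta_i(\xi)\qquad(\xi\in\mathfrak g).\tag{13}$$

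*Diagonalization.* Fix an isolated call $c$. By (8) and (13), the diagonal entries of $\theta_c(\tau)$ are $d_I=\lambda_{q_{c,I}}(\tau)$, with $d_\emptyset=0$. They are distinct by (I1).

For each $J$, the coordinate vectors indexed by subsets of $J$ span an invariant subspace. So $\theta_c(\tau)$ is diagonalized by a constant subset-triangular matrix $M$ with unit diagonal. Put $\rho(\xi)=M^{-1}\theta_c(\xi)M$. For $\xi\in\mathfrak g_\nu$,

$$\rho(\xi)_{IJ}\ne0\ \Longrightarrow\ I\subseteq J\ \text{ and }\ d_I-d_J=\nu.\tag{14}$$

*One element for each link of a chain.* Let $I=[j-1]$, $J=[j]$ and $r=r_{j|I}$. Since $-r^2/2=q_{c,J}-q_{c,I}$, the affine function $r$ is nonconstant.

For $\xi\in\mathfrak n_1$, the matrix $\theta_c(\xi)$ has zero diagonal, so conjugation by $M$ does not change its $(I,J)$ entry. By (8), (11) and (13),

$$\rho(\xi)_{IJ}=\theta_c(\xi)_{IJ}=\xi(\Phi(r))=\beta_r(\xi).$$

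By Lemma 4, this is nonzero for some $\xi\in\mathfrak n_1$. Put $\nu_j=d_{[j-1]}-d_{[j]}\ne0$, and let $\xi_j$ be the component of this $\xi$ in $\mathfrak g_{\nu_j}$. Then $\xi_j\in\mathfrak n_1$, and $\rho(\xi_j)_{[j-1],[j]}\ne0$ by (14).

*The bracket.* Put

$$\zeta=[\dots[[\xi_1,\xi_2],\xi_3],\dots,\xi_S]\in\mathfrak n_S\cap\mathfrak g_{-d_{[S]}},$$

with $\zeta=\xi_1$ when $S=1$. Expand $\rho(\zeta)$ into signed products of the $\rho(\xi_j)$. Each factor has zero diagonal. The $(\emptyset,[S])$ entry of a product is therefore a sum over chains $\emptyset=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_S=[S]$.

Suppose the first factor is $\rho(\xi_j)$ and $I_1=\{i\}$. By (14), a nonzero contribution requires $d_{[j]}-d_{[j-1]}=d_{\{i\}}$. By (I2), this forces $j=1$.

The only product in the expansion that begins with $\rho(\xi_1)$ is $\rho(\xi_1)\cdots\rho(\xi_S)$. For this product, (14) forces $d_{I_j}=d_{[j]}$, hence $I_j=[j]$. Therefore

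$$\rho(\zeta)_{\emptyset,[S]}=\prod_{j=1}^S\rho(\xi_j)_{[j-1],[j]}\ne0.$$

By Lemma 3(d), $\theta_c(\zeta)$ is a multiple of $E_{\emptyset,[S]}$, and we have shown that it is nonzero. Rescale $\zeta$ to obtain $\zeta_c$ with $\theta_c(\zeta_c)=E_{\emptyset,[S]}$. Its eigenvalue is $-\lambda_{q_{c,[S]}}(\tau)$, so (I3) gives (a).

*The other calls.* For another reference call $c'$ of dimension $S$, the matrix $\theta_{c'}(\zeta_c)$ is also a multiple of $E_{\emptyset,[S]}$. This matrix unit is an eigenvector of $\operatorname{ad}\theta_{c'}(\tau)$ with eigenvalue $-\lambda_{q_{c',[S]}}(\tau)$. By (I3), that differs from the eigenvalue of $\zeta_c$. Hence $\theta_{c'}(\zeta_c)=0$.

At calls of lower dimension, $\theta_i(\zeta_c)=0$ by Lemma 3(d). Part (b) now follows from (13) and $PE_{\emptyset,[S]}=E_{\emptyset,[S]}$. ∎

**Lemma 6.** *Let $\mathcal C'$ be a set of isolated reference calls. Suppose the competing form has normal calls of dimensions $k_1,\dots,k_m$ and computes a tuple $f$ with $\zeta_cf\ne0$ for every $c\in\mathcal C'$. Then $\sum_i\kappa_S(k_i)\ge|\mathcal C'|$.*

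*Proof.* Let $\Theta$ be the direct sum of the $\theta_i|_{\mathfrak g}$ over the steps of the competing form only. Its kernel is an ideal of $\mathfrak g$, and it kills $f$ by Lemma 3(a).

Suppose that $\sum_c\alpha_c\zeta_c\in\ker\Theta$ with $\alpha_c\in\mathbb C$. The kernel is stable under $\operatorname{ad}\tau$, so by Lemma 5(a) it contains each $\alpha_c\zeta_c$. Since $\zeta_cf\ne0$, every $\alpha_c$ is zero. Thus $\dim\Theta(\mathfrak n_S)\ge|\mathcal C'|$.

On the other hand, $\kappa_S(k)$ counts the pairs $I\subseteq J\subseteq[k]$ with $|J\setminus I|\ge S$. Lemma 3(d) therefore gives $\dim\Theta(\mathfrak n_S)\le\sum_i\kappa_S(k_i)$. ∎

## D Freezing the Gaussian Integrals

Theorem 1 allows calls of unbounded dimension and needs one more tool. We show that an identity between forms can be differentiated as if all calls were constants.

**Lemma 7.** *Suppose that all calls in the concatenated form are normal calls with constant covariances. Then there is a derivation $\delta_0$ with $\delta_0t=1$ that obeys the chain rule at every exponential and logarithm and kills the value of every call.*

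*Proof.* Fix a call. Since its covariance is constant, $U_{IJ}$ is a fixed normal distribution function of the variables $r_{j|I}$, $j\in J\setminus I$. As functions of $a$, the entries therefore satisfy

$$dU_{IJ}=\sum_{j\in J\setminus I}\phi(r_{j|I})\,U_{I\cup j,J}\,dr_{j|I}.\tag{15}$$

From now on, let $U$ be the block diagonal matrix that collects the matrices $(U_{IJ})$ of all calls, with zeros for $I\not\subseteq J$. Let $\theta$ collect their $\theta_i$ in the same way. Let $r_1,\dots,r_m$ be the distinct nonconstant functions among all the $r_{j|I}$, up to sign. Grouping terms in (15) gives

$$\partial U=G(\partial)U,\qquad G(\delta)=\sum_{a=1}^m\phi(r_a)(\delta r_a)X_a,$$

with constant, strictly upper triangular matrices $X_a$. Let $\mathfrak u$ be the nilpotent complex Lie algebra that they generate.

Put $V=U\,U(0)^{-1}$. It solves $\partial V=G(\partial)V$ with $V(0)=I$, so it takes values in the group $\exp\mathfrak u$. The matrix $Y=\log V$ is a polynomial in $V$, so $Y\in\mathfrak u\otimes F$. For every derivation $\delta$,

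$$V^{-1}\delta V=\sum_{n\ge0}\frac{(-\operatorname{ad}Y)^n}{(n+1)!}\,\delta Y\in\mathfrak u\otimes F,\tag{16}$$

where the sum is finite. Modulo $[\mathfrak u,\mathfrak u]\otimes F$, we get $\partial Y\equiv G(\partial)$. Hence $Y\equiv\sum_a\Phi(r_a)X_a$ up to a constant matrix.

Let $\xi\in\mathfrak n_1$. The diagonal of $\theta(\xi)$ vanishes, which says that $\xi$ obeys the chain rule on the density factors in (8). It follows from (15) that $\theta(\xi)=U^{-1}(\xi U-G(\xi)U)$. Therefore

$$\pi(\xi):=U(0)\theta(\xi)U(0)^{-1}=V^{-1}\xi V-V^{-1}G(\xi)V.$$

The right side lies in $\mathfrak u\otimes F$, and the left side is constant. So $\pi$ is a Lie homomorphism $\mathfrak n_1\to\mathfrak u$. By (11) and (16),

$$\pi(\xi)\equiv\sum_a\beta_{r_a}(\xi)X_a\pmod{[\mathfrak u,\mathfrak u]}.$$

Lemma 4 now gives $\pi(\mathfrak n_1)+[\mathfrak u,\mathfrak u]=\mathfrak u$. Since $\mathfrak u$ is nilpotent, $\pi(\mathfrak n_1)=\mathfrak u$.

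Let $\mathcal N$ be the $F$-span of $\mathfrak n_1$. By $F$-linearity of $\theta$, we conclude that $\dim_F\mathcal N\ge\dim_{\mathbb C}\mathfrak u$.

Every $\delta\in\mathcal N$ kills $t$ and obeys the chain rule at exponentials, logarithms and the density factors in (8). If also $\delta U=0$, induction along the form shows that $\delta=0$. Thus the $F$-linear map

$$\mathcal N\to\mathfrak u\otimes F,\qquad\delta\mapsto V^{-1}\delta V$$

is injective. By the dimension bound, it is surjective. Choose $\delta\in\mathcal N$ with $\delta V=\partial V$, and put $\delta_0=\partial-\delta$. Then $\delta_0U=0$, and every call value is an entry of $U$. The other required properties hold because $\delta\in\mathcal N$. ∎

## E Proofs of the Main Results

### E.1 Proof of Lemma 1

Integrate (2) against $\mathcal N(\mu_\omega(x),\Sigma_\omega)$. By Lemma 2(a), each set $J$ in the sum has linearly independent inward normals, which form the rows of a matrix $N_J$. Its contribution is

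$$(-1)^{|J|}\,\Phi_{|J|}\big(-h_J(\mu_\omega(x));\,N_J\Sigma_\omega N_J^T\big).$$

We have $|J|\le S$, and the sets of size $S$ correspond bijectively to the vertices. At a vertex $v$, we have $-h_J(\mu_\omega)=N_J(v-\mu_\omega)$. ∎

For a DGN, we take (1) and (3) as the reference form. By Lemmas 2(c) and 5, each regular corner $c=(\omega,v)$ has a derivation $\zeta_c$. It lies in $\mathfrak n_1$, so it kills every $w_{\omega'}$ and $\mu_{\omega'}$. Moreover,

$$\zeta_c\Phi_{\omega'}=(-1)^S\,\mathbb 1_{\omega'=\omega},\qquad\zeta_cp=(-1)^Sw_\omega\ne0.\tag{17}$$

### E.2 Proof of Theorem 1

Suppose a form computes $p$ with polyhedral calls $y_1,\dots,y_m$.

*Expansion into normal calls.* The indicator of a Boolean combination of half-spaces is an integer combination of indicators of intersections. For offsets $u$ outside a finite union of hyperplanes, each intersection is empty or full-dimensional, and facets with a common point have independent normals. Identity (2) then writes the call as one of finitely many integer combinations of normal calls with constant covariances.

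By continuity, one of these identities holds at every $u$. If finitely many closed sets cover a ball, one of them has interior. So after shrinking the ball, each $y_i$ is one fixed such combination. We construct $F$ from this expanded form and the reference form. Lemma 7 gives a derivation $\delta_0$ that kills all $y_i$ and all $\Phi_\omega$.

*Recovering the region integrals.* Let $F_0\subseteq F$ be generated over $\mathbb C(t)$ by the $w_\omega$ and the terms of the original, unexpanded form. Induction along that form gives $\delta_0F_0\subseteq F_0$.

The derivation $\delta_0$ agrees with $\partial$ on polynomial multiples of $w_\omega$. Since $p\in F_0$,

$$\delta_0^np=\sum_\omega(\partial^nw_\omega)\,\Phi_\omega\in F_0\qquad(n\ge0).$$

Group together regions with proportional $w_\omega$. By Lemma 2(b), each regular region is alone in its group. Exponentials of polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C$. The Wronskian of the group representatives is therefore a nonzero element of $F_0$. Solving the linear system gives $\Phi_\omega\in F_0$ for every regular $\omega$.

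*Counting.* Choose a corner $c(\omega)$ of each regular region, using Lemma 2(a). Suppose that $m<|\Omega_{\rm reg}|$. Then some combination

$$\zeta=\sum_{\omega\in\Omega_{\rm reg}}\alpha_\omega\zeta_{c(\omega)},$$

with $\alpha_\omega\in F$ not all zero, kills $y_1,\dots,y_m$. It also kills $t$ and obeys the chain rule at exponentials and logarithms. Hence it kills $F_0$. But (17) gives $\zeta\Phi_\omega=(-1)^S\alpha_\omega$, so every $\alpha_\omega$ is zero, a contradiction.

The upper bound is (1). ∎

### E.3 Proof of Theorem 2

By (17), Lemma 6 applies with $f=p$ and $\mathcal C'=\mathcal C_{\rm reg}$. This gives (4). Lemma 1 gives the matching form. ∎

### E.4 Proof of Theorem 3

If $R$ is block diagonal with at least two blocks, then $\Phi_S$ is a product of calls of lower dimension.

Suppose that no permutation makes it so. Then the graph of the nonzero off-diagonal entries of $R$ is connected. Order the coordinates so that each one after the first is adjacent to an earlier one. Write $R=NN^T$ and $a=Ny$. The rows of $N$ satisfy the hypothesis of (5), and $q_{c,I}=-\frac12y^T\Pi_Iy$.

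Hence the single call $c=\Phi_S(a;R)$ is isolated, with (I3) vacuous. By Lemmas 5 and 6, every form that computes it has $\sum_i\kappa_S(k_i)\ge1$. Some call thus has dimension at least $S$. ∎

### E.5 Proof of Theorem 4

Regard $\Phi_\omega$ as a function of the mean $\mu$. Differentiating under the integral gives

$$e^0_\omega=\frac{w_\omega\Phi_\omega}{p},\qquad e^1_\omega=\frac{w_\omega}{p}\big(\mu_\omega\Phi_\omega+\Sigma_\omega\nabla_\mu\Phi_\omega\big),$$

$$\int_\omega(z-\mu_\omega)(z-\mu_\omega)^T\phi(z;\mu_\omega,\Sigma_\omega)\,dz=\Sigma_\omega\Phi_\omega+\Sigma_\omega(\nabla^2_\mu\Phi_\omega)\Sigma_\omega.$$

By (3) and (7), the derivatives in $\mu$ are combinations, with polynomial coefficients, of entries $P_{IJ}$ with $I\neq\emptyset$. By (8), these entries need only calls of dimension less than $S$. This proves the upper bound.

For the lower bounds, we may assume $\mathcal C_{\rm reg}\ne\emptyset$. By Lemma 6, it suffices to show that no $\zeta_c$, for $c=(\omega,v)$ regular, kills the target.

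1. The product $p(z_0\mid x)\,p(x)$ is the exponential of a polynomial in $x$, so $\zeta_c$ kills it. Since $\zeta_cp\ne0$, we get $\zeta_c\,p(z_0\mid x)\ne0$.

2. By (17),
$$\zeta_ce^0_{\omega_0}=(-1)^S\frac{w_\omega}{p}\big(\mathbb 1_{\omega=\omega_0}-e^0_{\omega_0}\big).$$
A vertex exists, so there are at least two regions and $0<e^0_{\omega_0}<1$. The right side is therefore nonzero.

3. Put $e^1=\sum_{\omega'}e^1_{\omega'}$. By Lemma 5(b), $\zeta_c$ kills every $\nabla_\mu\Phi_{\omega'}$. Hence
$$\zeta_ce^1=(-1)^S\frac{w_\omega}{p}(\mu_\omega-e^1).$$
If this vanishes, then $e^1=\mu_\omega$ is polynomial in $t$. It is then also killed by $\zeta_{c'}$, for a corner $c'$ of another regular region $\omega'$. This gives $\mu_{\omega'}=e^1=\mu_\omega$, contradicting Lemma 2(b). ∎

### E.6 Proof of Corollary 1

For part 1, an arrangement of $K$ hyperplanes in general position in $\mathbb R^S$ has $\sum_{i\le S}\binom Ki$ regions and $\binom KS$ vertices. Each vertex lies in $2^S$ regions. In one of them, all $S$ units that vanish at the vertex are active, so that corner is regular even for ReLU.

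For part 2, we adapt the folding construction of [13]. Let $m=\lfloor K/S\rfloor$. Let $f:[0,1]\to[0,1]$ be a sawtooth with $m$ affine pieces of equal length, each mapping onto $[0,1]$. Consider $m$ units with pre-activations $y-i/m$, for $i=0,\dots,m-1$. On $[0,1]$, unit $0$ outputs $y$, and unit $i$ outputs

$$\eta\,(y-i/m)+(1-\eta)\max(y-i/m,0).$$

Since $\eta\ne1$, the sawtooth $f$ is an affine function of these outputs.

Use such a group for each of the $S$ coordinates in each hidden layer, so that successive layers iterate $f$. Give unused units zero weights and bias $1$. The cube $(0,1)^S$ then contains $m^{S(L-1)}$ open subcubes with distinct sign patterns and no vanishing pre-activation. Each pattern is regular, because unit $0$ of every group is active.

The centers of these subcubes keep their patterns under all sufficiently small changes of the parameters. On an open set of parameters, we therefore have $|\Omega_{\rm reg}|\ge m^{S(L-1)}$. By Lemma 2(a), generically $|\mathcal C_{\rm reg}|\ge|\Omega_{\rm reg}|$. Theorems 1 and 2 complete the proof. ∎
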